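# A Short Proof of a Near Linear Lower Bound for Dimension Reduction in $\ell_1$

Claude

*Autonomous unpublished manuscript*

**Abstract**— Andoni, Charikar, Neiman and Nguyen proved that some $n$ point subsets of $\ell_1$ need $n^{1-O(1/\log(1/\epsilon))}$ dimensions to be embedded in $\ell_1$ with distortion $1+\epsilon$, and Regev later gave an entropy proof. We give a shorter, elementary proof of a stronger bound: for all $n\ge2$ and $0<\epsilon\le 1/2$, some $n$ point set needs $\frac18 n^{1-H(\epsilon)}$ dimensions, where $H(\epsilon)=O(\epsilon\log(1/\epsilon))$ is the binary entropy function. The set is a path in the Hamming cube with one extra point for each dyadic subpath. The proof uses the triangle inequality, the binomial theorem and the convexity of the exponential function.

**Keywords**— dimension reduction, metric embedding, diamond graph

## 1. INTRODUCTION

Let $X$ be a set of $n$ points in $\ell_1$. A map $f:X\to\ell_1^d$ has *distortion* at most $D$ if, after multiplying $f$ by a suitable constant,

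$$\|x-y\|_1/D\le\|f(x)-f(y)\|_1\le\|x-y\|_1\qquad\text{for all }x,y\in X.$$

We ask how large $d$ must be when $D=1+\epsilon$.

For the same question in $\ell_2$, Johnson and Lindenstrauss [3] showed that $O((\log n)/\epsilon^2)$ dimensions are enough. A recent preprint [6] obtains $n^{o(1)}$ dimensions in $\ell_p$ for fixed $1<p<\infty$ and fixed $\epsilon>0$.

In $\ell_1$, Newman and Rabinovich [5] achieved $O(n/\epsilon^2)$ dimensions, and polynomial dependence on $n$ is unavoidable. Brinkman and Charikar [2] proved the lower bounds $n^{\Omega(1/D^2)}$ for distortion $D$ and $n^{1/2-O(\epsilon\log(1/\epsilon))}$ for distortion $1+\epsilon$. Lee and Naor [4] gave a short geometric proof of the first bound. Andoni, Charikar, Neiman and Nguyen [1] raised the second to $n^{1-O(1/\log(1/\epsilon))}$. The simplest proof of their theorem known to us is Regev's [8], which analyzes the same point set using information theory.

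We prove the following. Logarithms are to base 2, and $H(\epsilon)=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$.

**Theorem 1.** *For every $n\ge2$ there is an $n$ point set $X\subset\ell_1$ such that, for every $0<\epsilon\le1/2$, any embedding of $X$ into $\ell_1^d$ with distortion at most $1+\epsilon$ satisfies*

$$d\ \ge\ \tfrac18\,n^{1-H(\epsilon)}.$$

This contains the theorem of [1], because $H(\epsilon)\le\epsilon\log(e/\epsilon)=O(1/\log(1/\epsilon))$, and the bound of [1] is trivial for $1/2<\epsilon<1$. If $n\ge1/\epsilon$, the factor $\frac18\ge n^{-3/\log(1/\epsilon)}$ is absorbed in the exponent. This range includes every set constructed in [1] and [8] for distortion $1+\epsilon$ once $n$ is large, as their arguments require. If $n<1/\epsilon$, both bounds are $\Theta(n)$. There the statement of [1] must also be read up to a constant factor, since two points embed isometrically in a line.

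Theorem 1 also reduces the loss in the exponent from $O(1/\log(1/\epsilon))$ to $O(\epsilon\log(1/\epsilon))$, using a single set for all $\epsilon$. To our knowledge this improvement is new. For example, distortion $1+1/(\log n\log\log n)$ already forces $d=\Omega(n)$.

### 1.1. Techniques

The set used in [2] and [4] comes from the diamond graph, in which an edge is replaced by a 4-cycle and all four new edges are treated recursively. After $t$ rounds there are $\Theta(4^t)$ points in dimension $2^t$, so this set cannot give an exponent above $1/2$. To pass this barrier, [1] and [8] use long cycles, whose length depends on $\epsilon$. The analysis in [1] then needs stretch-limited embeddings and a charging scheme for antipodal pairs. The analysis in [8] converts edges into probability distributions, proves an inequality for decoding a position on a cycle, and applies Fano's inequality and the chain rule for mutual information.

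We keep the 4-cycle and pass the barrier by discarding points. In any bi-Lipschitz image of a 4-cycle, at least one of the two paths between a pair of opposite corners is bent. Ostrovskii [7, Theorem 3.2] used this fact to extract $\delta$-trees from embeddings of diamonds. Our observation is that when the distortion is close to 1, *both* paths are sharply bent. We may therefore choose one of them in advance and recurse only on its two edges. This leaves $2^{t+1}$ points, which still need nearly $2^t$ dimensions.

It remains to show that a path which is bent at every dyadic scale needs many dimensions (Lemma 2). Up to an additive constant, that statement is the case $k=2$ of Regev's Theorem 3.1 in [8], and we follow him in working with the difference vectors of edges. We prove it directly, without information theory. The proof labels edges by signs separately in each coordinate, an idea from [2] and [1, Section 4], and then uses the standard exponential moment bound for a maximum. No result of these papers is assumed.

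### 1.2. Organization

Section 2 fixes notation. Section 3.2 treats one 4-cycle, and Section 3.3 proves Theorem 1. Section 4, which is not needed for Theorem 1, derives the large distortion bound of [2] from the same lemma.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the $\ell_1$ norm and $v(i)$ for the $i$-th coordinate of a vector $v$. Since $1/(1+\epsilon)\ge1-\epsilon$, an embedding with distortion at most $1+\epsilon$ can be scaled so that

$$(1-\epsilon)\|x-y\|\le\|f(x)-f(y)\|\le\|x-y\|\qquad\text{for all }x,y. \tag{1}$$

**Definition 1.** Let $N=2^t$. The *dyadic intervals* are $\{1,\dots,N\}$, its two halves, their halves, and so on, excluding singletons. For a dyadic interval $I=\{a+1,\dots,b\}$, we call $a,b$ its *ends* and $c=(a+b)/2$ its *center*. Let $h_I(j)=1$ for $j$ in the first half of $I$, and $h_I(j)=-1$ for $j$ in the second half.

There are $N-1$ dyadic intervals. Each $j\in\{1,\dots,N\}$ lies in exactly $t$ of them, so $\sum_I|I|=tN$.

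## 3. THE LOWER BOUND

### 3.1. Proof Overview

The *bend* of a path $y_0,\dots,y_N\in\mathbb R^d$ at a dyadic interval $I$, with ends $a,b$ and center $c$, is the vector

$$\Delta_I=2y_c-y_a-y_b.$$

If the steps of the path have length at most 1, then $\|\Delta_I\|\le|I|$. We first show that one extra point forces an embedded path to have a nearly maximal bend at $I$. We then show that if all bends are nearly maximal, the largest displacement among $d$ simple random walks of length $t$ is close to $t$ on average. This is possible only if $d$ is nearly $2^t$.

### 3.2. Simple Case

We start with a single 4-cycle $x,u,z,w$.

**Claim 1.** *Suppose that $\|w-x\|=\|w-z\|=L/2$ and $\|u-w\|=L$. If $f$ satisfies (1), then*

$$\|2f(u)-f(x)-f(z)\|\ge(1-2\epsilon)L.$$

*Proof:* The vector in question equals

$$2\big(f(u)-f(w)\big)+\big(f(w)-f(x)\big)+\big(f(w)-f(z)\big).$$

The first term has norm at least $2(1-\epsilon)L$, and each of the other two has norm at most $L/2$. ∎

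### 3.3. One-Sided Diamond Graph

For $0\le j\le N$, let $p_j\in\{0,1\}^N$ consist of $j$ ones followed by zeros. For each dyadic interval $I$, with ends $a,b$ and center $c$, let

$$q_I=p_a+p_b-p_c.$$

Let $X_t$ be the set of these $2N$ points. For example, $X_2$ consists of the path $0000,1000,1100,1110,1111$ and the points $0011,0100,1101$. From the definition,

$$\|q_I-p_a\|=\|q_I-p_b\|=|I|/2,\qquad\|p_c-q_I\|=|I|. \tag{2}$$

**Lemma 2.** *Let $0<\epsilon\le1/2$ and $d\ge1$. Suppose that $y_0,\dots,y_N\in\mathbb R^d$ satisfy $\|y_j-y_{j-1}\|\le1$ for all $j$, and $\|\Delta_I\|\ge(1-2\epsilon)|I|$ for all dyadic intervals $I$. Then $2d\ge N^{1-H(\epsilon)}$.*

We first deduce Theorem 1. Choose $N=2^t$ with $2N\le n<4N$, and add arbitrary points to $X_t$ to obtain a set $X$ of size $n$. Let $f:X\to\ell_1^d$ satisfy (1). The path $y_j=f(p_j)$ has steps of length at most 1. By (2) and Claim 1, applied to $(x,u,z,w)=(p_a,p_c,p_b,q_I)$, its bends satisfy $\|\Delta_I\|\ge(1-2\epsilon)|I|$. Lemma 2 now gives

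$$d\ge\tfrac12(n/4)^{1-H(\epsilon)}\ge\tfrac18n^{1-H(\epsilon)}.$$

*Proof of Lemma 2:* Let $v_j=y_j-y_{j-1}$, so that $\Delta_I=\sum_{j\in I}h_I(j)v_j$. Choose $\sigma_I\in\{\pm1\}^d$ with $\langle\sigma_I,\Delta_I\rangle=\|\Delta_I\|$, and for $1\le j\le N$ put

$$S_j=\sum_{I\ni j}h_I(j)\,\sigma_I\in\mathbb R^d.$$

Exchanging the order of summation and using $\|v_j\|\le1$, we get

$$(1-2\epsilon)tN\le\sum_I\langle\sigma_I,\Delta_I\rangle=\sum_j\langle S_j,v_j\rangle\le\sum_j\|S_j\|_\infty. \tag{3}$$

Fix a coordinate $i$. The number $S_j(i)$ is the sum of the $t$ signs $h_I(j)\sigma_I(i)$, $I\ni j$, which we list from the longest interval to the shortest. Distinct $j,j'$ have distinct lists, because they lie in opposite halves of the shortest dyadic interval containing both. There are $2^t$ values of $j$, so each list in $\{\pm1\}^t$ occurs exactly once. Hence, for every $\lambda\ge1$,

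$$\sum_j\lambda^{S_j(i)}=\sum_j\lambda^{-S_j(i)}=(\lambda+\lambda^{-1})^t. \tag{4}$$

The function $s\mapsto\lambda^s$ is convex and nondecreasing, so (3) and (4) give

$$N\lambda^{(1-2\epsilon)t}\le\sum_j\lambda^{\|S_j\|_\infty}\le\sum_j\sum_{i=1}^d\big(\lambda^{S_j(i)}+\lambda^{-S_j(i)}\big)=2d\,(\lambda+\lambda^{-1})^t.$$

Take $\lambda=\sqrt{(1-\epsilon)/\epsilon}$. Then $\lambda+\lambda^{-1}=1/\sqrt{\epsilon(1-\epsilon)}$, and therefore

$$2d\ge N\big(\epsilon^{\epsilon}(1-\epsilon)^{1-\epsilon}\big)^t=N\,2^{-H(\epsilon)t}=N^{1-H(\epsilon)}.$$

This proves the lemma, and with it Theorem 1. ∎

## 4. THE BRINKMAN-CHARIKAR BOUND FROM THE SAME LEMMA

For large distortion Claim 1 gives nothing. We therefore return to the full diamond graph and, as in [7], choose the path after seeing the embedding.

Let $t\ge1$ and $N=2^t$. We define *edges* recursively. Each is a pair $(x,z)$ of points of $\{0,1\}^N$ such that $z-x$ is the indicator vector $\mathbf 1_J$ of a dyadic interval or a singleton $J$. Its *length* is $|J|$. The first edge is $(p_0,p_N)$. If $J$ has halves $J',J''$, then the edge $(x,z)$ has the two *midpoints* $u=x+\mathbf 1_{J'}$ and $w=x+\mathbf 1_{J''}$, and produces the four edges $(x,u),(u,z),(x,w),(w,z)$. Let $Y_t$ be the set of endpoints of all edges. Then

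$$|Y_t|\le2+2(1+4+\dots+4^{t-1})\le4^t.$$

**Theorem 2** (Brinkman and Charikar [2], with explicit constants). *For $t\ge1$ and $D>1$, any embedding of $Y_t$ into $\ell_1^d$ with distortion at most $D$ satisfies $d\ge\frac12|Y_t|^{1/(4D^2)}$.*

*Proof:* Scale the embedding $f$ as in Section 1. Consider an edge $(x,z)$ of length $L\ge2$ with midpoints $u,w$. The vectors $2f(u)-f(x)-f(z)$ and $2f(w)-f(x)-f(z)$ are at distance $2\|f(u)-f(w)\|\ge2L/D$. So one of them has norm at least $L/D$, and we call the corresponding midpoint *good*.

Set $x_0=p_0$ and $x_N=p_N$, and process the dyadic intervals from longest to shortest. When we reach an interval with ends $a,b$ and center $c$, the pair $(x_a,x_b)$ is, by induction, an edge of length $b-a$. Let $x_c$ be a good midpoint of this edge.

The path $y_j=f(x_j)$ satisfies the hypotheses of Lemma 2 with $1-2\epsilon=1/D$. Since $H(1/2)=1$, $H'(1/2)=0$ and $H''\le-4$, we have $1-H(\epsilon)\ge2(1/2-\epsilon)^2=1/(2D^2)$. Thus

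$$2d\ge2^{t/(2D^2)}\ge|Y_t|^{1/(4D^2)}.\qquad∎$$
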